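# Depths of Spurious Local Minima in $k$-means

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-means objective has local minima whose cost is arbitrarily larger than the optimal cost $\mathrm{OPT}$. Qian, Zhang and Chen described the shape of these minima for well-separated mixtures. We ask how *deep* they are: how far must the objective rise when the centers move continuously from such a minimum to a global one?

We prove that a rise of $17\,\mathrm{OPT}$ always suffices. This holds for every data set or distribution with finite variance, in every dimension, for every $k$, and from every starting point. A rise of $\mathrm{OPT}$ can be necessary, and no bound of this form holds for any power of the distance above two. With $K>k$ centers, a rise of order $\mathrm{OPT}/(K-k)$ suffices to leave every very costly solution, and this order is tight. For well-separated ball mixtures we compute the largest depth exactly. For equally weighted spherical Gaussian mixtures with arbitrary means, every local optimum of the population log-likelihood has depth at most $18\log k$.

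## 1 Introduction

Given a probability measure $\mu$ on $\mathbb R^d$, the $k$-means problem asks for centers $\beta=(\beta_1,\dots,\beta_k)$ that minimize
$$G(\beta)=\int\min_j\|x-\beta_j\|^2\,d\mu(x).\tag{1}$$
This covers both the population problem and, with $\mu$ an empirical measure, the finite-sample problem. Write $\mathrm{OPT}$ for the minimum over $k$ centers.

Qian, Zhang and Chen [1] proved that, for well-separated mixtures, local minima of $G$ are built from many-fit-one, one-fit-many and almost-empty associations between fitted centers and true clusters. The first two associations have very different scales. A center that fits several clusters makes the solution *costly*, by an amount that grows with the separation. Several centers that share one cluster keep the solution *stuck*, but releasing one of them costs only part of that cluster's variance.

This suggests that the barrier around a local minimum might be governed by the noise level alone, however bad the minimum is. We show that this is true, and that it needs neither separation nor a mixture model.

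### 1.1 Main Contributions

Define the depth of a solution as the least rise in $G$ needed to reach a global minimum along a continuous path.

**Existence of barriers.** For every $k\ge3$ there are arbitrarily costly local minima of depth at least $\mathrm{OPT}$ (Proposition 1).

**Heights of barriers.** Up to a constant factor, nothing deeper exists.

**Theorem (Informal).** *For arbitrary data, every solution of $k$-means has depth at most $17\,\mathrm{OPT}$.*

See Theorem 1. The bound does not involve the cost of the starting solution $\alpha$. For comparison, replacing each optimal cluster by its mean changes $\sqrt G$ by at most $\sqrt{\mathrm{OPT}}$. That argument gives only a rise of order $\sqrt{G(\alpha)\,\mathrm{OPT}}$, which diverges with the separation.

We also obtain the constant $1$ in two settings (Theorem 2), quantify the effect of over-parametrization (Theorem 3), and treat the two models of [1] (Theorems 4 and 5).

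### 1.2 Related Work

Jin et al. [2] constructed arbitrarily bad local optima of Gaussian mixture likelihoods, and Chen et al. [3] extended the structure theory of [1] to such likelihoods. Recent work studies fixed points of Lloyd's and Hartigan's algorithms in high dimension [4] and stronger notions of local optimality [5]. These works concern which solutions are locally optimal, rather than the barriers between them.

Local minima can be escaped by jumps. Swapping one center at a time gives a constant-factor approximation [6]. Split-and-merge steps recover the ground truth of well-separated ball mixtures [7]. Our proofs of Theorems 3 and 4 end with a step of this kind. Borgwardt, Happach and Zirkelbach [8] construct gradual transitions between clusterings, with the aim of preserving separability.

The closest work is that of Dicks and Wales [9, 10], who computed barriers of $k$-means numerically on particular data sets and found most of them to be small. We know of no earlier general bound on these barriers in terms of $\mathrm{OPT}$. Analogous questions for neural networks concern connected sublevel sets [11] and linear connectivity up to permutation [12, 13].

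## 2 Problem Setup

Throughout, $\mu$ has finite second moment. A *solution* is a tuple of centers, $k$ of them unless stated otherwise. Formula (1) defines its cost for any number of centers. In the Voronoi partition of a solution, ties go to the smallest index.

### 2.1 Paths and Depth

A *path* is a continuous curve of solutions, and its *height* is the maximum of $G$ along it. We set
$$\operatorname{depth}(\alpha)=\inf\{\text{height of a path from }\alpha\text{ to a global minimum}\}-G(\alpha).$$

### 2.2 Mixtures

A *decomposition* of $\mu$ is a representation $\mu=\sum_{s=1}^kw_s\mu_s$ with $w_s>0$ and probability measures $\mu_s$, called *clusters*. Their means are $\beta_s^*$, and the within-cluster variance is
$$V=\sum_sw_s\int\|x-\beta_s^*\|^2\,d\mu_s .$$
As in [1], two models with $w_s=1/k$ are of special interest. In the *Stochastic Ball Model*, $\mu_s$ is uniform on the ball $\mathbb B_s$ of radius $r$ around $\beta_s^*$. In the *Gaussian Mixture Model*, $\mu_s=\mathcal N(\beta_s^*,\sigma^2I)$. Let $\Delta=\min_{s\ne t}\|\beta_s^*-\beta_t^*\|$.

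## 3 Main Results

### 3.1 Arbitrary Data

We begin with a lower bound, proved in Appendix A. It allows $K\ge k$ fitted centers, while $\mathrm{OPT}$ always refers to $k$ centers.

**Proposition 1 (Existence of barriers).** *Let $K\ge k\ge3$. There are finite data sets and local minima $\alpha$ with $K$ centers such that $G(\alpha)/\mathrm{OPT}$ is arbitrarily large and every path from $\alpha$ to a cheaper solution has height at least $G(\alpha)+\mathrm{OPT}/(K-k+1)$.*

Our main result matches the case $K=k$ up to a constant.

**Theorem 1 (All minima are shallow).** *For any two solutions $\alpha$ and $\beta$, there is a piecewise linear path with $O(k^2)$ segments from $\alpha$ to a relabeling of $\beta$ whose height is at most $G(\alpha)+17\,G(\beta)$. In particular,*
$$\operatorname{depth}(\alpha)\le17\,\mathrm{OPT}\qquad\text{for every }\alpha.$$

We prove this theorem in Section 6.

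**Tightness of the constant.** The best constant in the depth bound lies between $1$ and $17$, and we do not determine it. The next result, proved in Appendix B, gives the constant $1$ in two settings.

**Theorem 2 (Height at most the sum of the costs).** *Let $\alpha,\beta$ be solutions with $k$ centers.*

*(a) If one spare center is added to each, anywhere, the resulting solutions are joined, up to relabeling, by a path of height at most $G(\alpha)+G(\beta)$.*

*(b) Suppose that every Voronoi cell of $\alpha$ and of $\beta$ has mass $1/k$ and has its center as centroid. Then the straight segment from $\alpha$ to some relabeling of $\beta$ has height at most $G(\alpha)+G(\beta)$.*

**Necessity of the exponent.** The square is the largest power for which a result like Theorem 1 can hold. The proof is in Appendix A.

**Proposition 2 (Higher powers).** *If the exponent $2$ in (1) is replaced by any $q>2$, the ratio of depth to optimal cost is unbounded, already for $k=3$ and six points in the plane.*

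**Over-parametrization.** Extra centers do not remove bad local minima, by Proposition 1. They do lower the barriers around them, at the best possible rate.

**Theorem 3 (Extra centers lower the barriers).** *Let $K>k$ and $D=2000\,\mathrm{OPT}/(K-k)$. From every solution $\alpha$ with $K$ centers, a path of height at most $G(\alpha)+D$ leads to a solution of cost at most $\mathrm{OPT}+kD$.*

We prove this theorem in Appendix C.

### 3.2 Stochastic Ball Model

Let
$$\tau=\frac{\Gamma(d/2+1)}{\sqrt\pi\,\Gamma((d+3)/2)}\,r$$
be the distance from the center of a ball of radius $r$ to the centroid of a half-ball.

**Theorem 4 (Exact depth, Stochastic Ball Model).** *For $k\ge3$ there is a constant $\eta_0(k,d)$ such that, whenever $\Delta\ge\eta_0(k,d)\,r$,*
$$\max_\alpha\operatorname{depth}(\alpha)=\frac{\tau^2}{k}.$$
*The maximum is attained at a local minimum with one two-fit-one and one one-fit-two association.*

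We prove this theorem in Appendix D. The value is the cost of undoing one two-fit-one association, and it does not depend on the positions of the true centers. Unlike [1, Theorem 1], the hypothesis does not involve their largest separation.

### 3.3 Gaussian Mixture Model

Up to an additive constant, the population negative log-likelihood is
$$L(\beta)=-\int\log\sum_j\exp\Big(-\frac{\|x-\beta_j\|^2}{2\sigma^2}\Big)\,d\mu(x).$$
It is minimized at $\beta^*$.

**Theorem 5 (Gaussian Mixture Model).** *For arbitrary true centers and every solution $\alpha$, there is a path from $\alpha$ to a relabeling of $\beta^*$ along which*
$$G\le G(\alpha)+17\sigma^2\min\{d,\,2\log k\}\qquad\text{and}\qquad L\le L(\alpha)+18\log k .$$

We prove this theorem in Section 6.

## 4 Implications and Connections

**Sublevel sets.** Up to relabeling, each set $\{G\le t\}$ lies in a single path component of $\{G\le t+17\,\mathrm{OPT}\}$. Similarly, the local optima of [2] can be arbitrarily bad for fixed $k$, but they cannot be arbitrarily deep.

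**Outliers.** Dicks and Wales [10] observed that adding outliers widens the range of the objective but hardly changes the barriers. Theorem 1 gives a rigorous statement in this direction. Use the unnormalized sum of squares, and add $j<k$ outliers at any locations. Then every depth is at most $17$ times the optimal $(k-j)$-means cost of the original data.

**Algorithmic implications.** Depth is the quantity that governs cooling schedules in simulated annealing [14]. Our bounds suggest that the relevant temperature scale is set by the within-cluster variance, not by the separation. They do not give an efficient algorithm, because the path in Theorem 1 is built with knowledge of its endpoint.

## 5 Preliminary Properties for the $k$-means Objective

### 5.1 Centroids and Assignments

For a finite measure $\nu$ with mass $p$ and centroid $c$, let $\operatorname{cost}(\nu)=\int\|x-c\|^2d\nu$. The cost of a set is the cost of the restriction of $\mu$ to it. Terms of zero mass are omitted throughout. We use two standard identities. First,
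$$\int\|x-z\|^2d\nu=\operatorname{cost}(\nu)+p\|z-c\|^2.\tag{2}$$
Second, if $\nu=\sum_i\nu_i$, where $\nu_i$ has mass $p_i$ and centroid $c_i$, then
$$\operatorname{cost}(\nu)-\sum_i\operatorname{cost}(\nu_i)=\sum_ip_i\|c_i-c\|^2=\frac1p\sum_{i<j}p_ip_j\|c_i-c_j\|^2.\tag{3}$$

Any *assignment* $\mu=\sum_i\nu_i$ of the data to the centers gives the bound
$$G(\gamma)\le\sum_i\int\|x-\gamma_i\|^2d\nu_i,\tag{4}$$
with equality for the Voronoi partition of $\gamma$. The right side is convex in $\gamma$. A center with $\nu_i=0$ is *free*: it can move anywhere without changing the bound.

### 5.2 Tables

Fix a decomposition. A *table* is a family of measures $\nu_{is}$ with $\sum_i\nu_{is}=w_s\mu_s$. If $\nu_{is}\ne0$, we call it the *piece* of cluster $s$ held by center $i$. Adapting the notation of [1], let $m_{is}$ and $c_{is}$ be its mass and centroid, and put
$$p_i=\sum_sm_{is},\qquad \Psi=\sum_{i,s}m_{is}\|c_{is}-\gamma_i\|^2,\qquad E=\sum_{i,s}m_{is}\|c_{is}-\beta_s^*\|^2 .$$
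The *Voronoi table* of $\gamma$ restricts each $w_s\mu_s$ to the Voronoi cells of $\gamma$. We write $E(\gamma)$ for its value of $E$.

**Lemma 1 (Table bound).** *Every table satisfies $E\le V$ and $G(\gamma)\le\Psi+V-E$. The latter is an equality for the Voronoi table of $\gamma$.*

*Proof.* By (3), $\sum_{i,s}\operatorname{cost}(\nu_{is})=V-E$. Now apply (2) and (4). ∎

### 5.3 Stable Solutions

Call $\alpha$ *$D$-stable* if no path from $\alpha$ of height at most $G(\alpha)+D$ reaches a cheaper solution. By (2) and (4), each center of such a solution is the centroid of its Voronoi cell, if that cell has positive mass.

**Lemma 2 (Reaching a stable solution).** *Let $\mu$ have compact support, and let $D,\varepsilon>0$. From every $\alpha^0$, a path of height at most $G(\alpha^0)+D+\varepsilon$ leads to a $D$-stable solution of cost at most $G(\alpha^0)$.*

*Proof.* Take a closed ball containing the support and the centers of $\alpha^0$. Projecting centers onto it is continuous and does not increase $G$. So we may work in the compact convex set of solutions with all centers in this ball.

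The set $\{G<G(\alpha^0)+D+\varepsilon\}$ is relatively open there, and hence so are its path components. The component of $\alpha^0$ therefore meets $\{G\le G(\alpha^0)\}$ in a compact set. A minimizer of $G$ on that set is $D$-stable. ∎

## 6 Proofs of Theorems 1 and 5

Both theorems follow from a statement about arbitrary decompositions.

**Theorem 6 (Reaching the cluster means).** *Fix a decomposition into $k$ clusters and a solution $\alpha$ with $K\ge k$ centers. There is a piecewise linear path from $\alpha$, with $O(Kk)$ segments and height at most $G(\alpha)+17E(\alpha)$, at the end of which $k$ of the centers are at $\beta_1^*,\dots,\beta_k^*$.*

*Derivation of Theorem 1.* Decompose $\mu$ by the Voronoi cells of $\beta$ that have positive mass. There are at most $k$ of them, and $E(\alpha)\le V\le G(\beta)$. Apply Theorem 6. Then slide the centers at the cell centroids to the corresponding centers of $\beta$, and the free centers to the remaining ones. By (4), this last segment has height at most $G(\beta)$. ∎

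*Derivation of Theorem 5.* Consider a piece of the Voronoi table of $\alpha$. Put $\lambda=m_{is}/w_s$ and $u=\|c_{is}-\beta_s^*\|$. Jensen's inequality and the Gaussian moment generating function give $\lambda e^{tu}\le e^{t^2\sigma^2/2}$ for all $t$. Taking $t=u/\sigma^2$ yields $u^2\le2\sigma^2\log(1/\lambda)$.

A distribution on $k$ points has entropy at most $\log k$, so $E(\alpha)\le2\sigma^2\log k$. Also $E(\alpha)\le V=d\sigma^2$. Theorem 6 now gives the bound on $G$. The bound on $L$ follows from
$$\frac{G}{2\sigma^2}-\log k\le L\le\frac{G}{2\sigma^2}.\qquad∎$$

### 6.1 Proof of Theorem 6

**Proof strategy.** Reassigning data to a distant center can be expensive, because the cost is proportional to the distance. By contrast, moving a center of mass $p$ away from its centroid by $\delta$ costs $p\delta^2$, however far away its data are. We therefore always move a center first, just far enough to make the reassignment free.

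Each center picks a cluster that it can afford to approach. If the picks are distinct, one simultaneous move finishes the job. Otherwise one center takes over a contested cluster and retires, so that no center pays twice.

**Key quantities.** We maintain a solution $\gamma$ and a table, starting from $\alpha$ and its Voronoi table. Using the initial table, define once and for all
$$\rho_s^2=\frac1{w_s}\sum_im_{is}\|c_{is}-\beta_s^*\|^2,\qquad \phi_s(x)=8\big(\|x-\beta_s^*\|^2+\rho_s^2\big).$$
The table will change only by adding together pieces of one cluster and giving the sum to one center. By convexity, at all times
$$\sum_jm_{js}\|c_{js}-\beta_s^*\|^2\le w_s\rho_s^2.\tag{5}$$
The *budget* of center $i$ is $b_i=\sum_sm_{is}\phi_s(c_{is})$, computed from the current table. Initially $\sum_ib_i=16E(\alpha)$.

**Lemma 3 (Approaching a cluster).** *Suppose that center $i$ holds a piece of cluster $s$, and that*
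$$\|c_{is}-\gamma_i\|\le\|c_{is}-\gamma_j\|\qquad\text{whenever }m_{js}>0.\tag{6}$$
*Let $J$ be a set of centers whose pieces of $s$ have total mass $m_J\ge w_s/2$ and joint centroid $c_J$. Then there is a point $z$ with*
$$\|z-\gamma_i\|^2\le\phi_s(c_{is})\qquad\text{and}\qquad m_J\|z-c_J\|^2\le\sum_{j\in J}m_{js}\|c_{js}-\gamma_j\|^2 .$$

*Proof.* Put $\ell_j=\|c_{is}-c_{js}\|$. By (6) and the triangle inequality,
$$\|\gamma_i-c_{js}\|\le\|\gamma_j-c_{is}\|+\ell_j\le\|\gamma_j-c_{js}\|+2\ell_j .$$
Average over $j\in J$ with weights $m_{js}/m_J$. This gives $\|\gamma_i-c_J\|\le R+2\bar\ell$, where $R$ and $\bar\ell$ are the averages of $\|\gamma_j-c_{js}\|$ and $\ell_j$. By Cauchy–Schwarz, (2) and (5),
$$\bar\ell^{\,2}\le\frac2{w_s}\sum_jm_{js}\ell_j^2\le2\big(\|c_{is}-\beta_s^*\|^2+\rho_s^2\big)=\frac{\phi_s(c_{is})}4 .$$
Let $z$ be the point nearest to $\gamma_i$ in the closed ball of radius $R$ around $c_J$. Then $\|z-\gamma_i\|\le2\bar\ell$, which gives the first claim. The second follows from $\|z-c_J\|\le R$ and Cauchy–Schwarz. ∎

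**The construction.** Declare any $k$ centers *active* and all clusters *open*. Let $B$ be the total budget of the active centers, and let $H$ be the initial value of $\Psi+B$. We maintain three properties.

1. There are as many active centers as open clusters.
2. Each closed cluster is a single piece. These pieces are held by distinct inactive centers.
3. After each of Steps 1–3 we have $\Psi+B\le H$, and $\Psi\le H$ at all times.

**Step 1 (tidying).** Slide each active center with $p_i>0$ to the centroid of the data it holds. If (6) fails for some active $i$ and some $s,j$, add piece $(i,s)$ to piece $(j,s)$ and repeat this step.

Sliding does not increase $\Psi$. Neither does the merge, since $\gamma_j$ is closer to $c_{is}$ and the squared distance is convex. The merge does not increase $B$: if $j$ is active, use the convexity of $\phi_s$, and otherwise a term of $B$ is simply dropped.

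Each merge reduces the number of pieces, so the step terminates. At that point (6) holds for all pieces of active centers. Moreover, moving an active center by a vector $v$ increases $\Psi$ by exactly $p_i\|v\|^2$.

**Step 2 (a free center).** If an active center holds nothing, move it to $\beta_s^*$ for some open $s$ and give it all of that cluster. Deactivate the center and close the cluster. Neither $\Psi$ nor $B$ increases. Return to Step 1.

If every active center holds something, let each active $i$ pick, among the clusters of which it holds a piece, a cluster $s(i)$ that minimizes $\phi_s(c_{is})$. This cluster is open by property 2, and
$$p_i\,\phi_{s(i)}(c_{i,s(i)})\le b_i.\tag{7}$$

**Step 3 (a contested cluster).** Suppose that two active centers pick the same cluster $s$. One of them, say $i$, has $m_{is}\le w_s/2$. Apply Lemma 3 with $J$ the set of all other holders of $s$, and slide $\gamma_i$ to $z$. By (7), $\Psi$ rises by at most $b_i$.

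Cluster $s$ now contributes to $\Psi$ at least
$$m_{is}\|c_{is}-z\|^2+m_J\|c_J-z\|^2\ge w_s\|\beta_s^*-z\|^2 .$$
So we can give all of $s$ to $i$ without increasing $\Psi$. Close $s$ and deactivate $i$, which keeps its other pieces. This lowers $B$ by at least the budget $b_i$ that $i$ had before the move, so property 3 is preserved. Return to Step 1.

**Step 4 (distinct picks).** Otherwise, by property 1, the map $i\mapsto s(i)$ is a bijection from the active centers to the open clusters. Both sets may be empty. For each active $i$, apply Lemma 3 at the current solution, with $J$ the set of all holders of $s(i)$. Here $c_J=\beta^*_{s(i)}$. Call the resulting point $z_i$.

Slide all active centers to the points $z_i$ simultaneously. By (7), $\Psi$ rises by at most $B$. Then give each open cluster entirely to the center that picked it. By Lemma 3, each of these clusters now contributes no more than it did before the slide. The holders of closed clusters have not moved. Hence $\Psi\le H$ throughout.

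Every cluster is now a single piece, and the $k$ holders are distinct. Slide them to the points $\beta_s^*$, which decreases $\Psi$ to zero.

**Summary.** Steps 2 and 3 close a cluster at most $k$ times in total. The number of pieces never increases, so Step 1 makes at most $Kk$ merges in total. The path therefore has $O(Kk)$ segments. By Lemma 1, its height is at most
$$H+V\le\big(G(\alpha)-V+E(\alpha)\big)+16E(\alpha)+V=G(\alpha)+17E(\alpha).\qquad∎$$

## 7 Conclusion

Spurious local minima of $k$-means can be arbitrarily costly, but their depth is at most a constant multiple of the optimal cost.

Two questions remain open. First, can the constant $17$ be replaced by $1$? Theorem 2 suggests that it may be, and Proposition 1 rules out anything smaller. Second, is the factor $\log k$ in Theorem 5 necessary?

## Appendix A: Proofs of Propositions 1 and 2

Both statements are invariant under scaling of $\mu$, so we give each data point mass one.

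*Proof of Proposition 1.* Let $e_0,\dots,e_{K-1}$ be orthonormal and let $R\ge1$. The data consist of the *vertices* $e_1,\dots,e_{K-1}$ and the *pair* $9Re_0,\ 11Re_0$. A group of $j$ vertices has cost $j-1$. Spending two centers on the pair shows that $\mathrm{OPT}\le K-k+1$.

Let $\alpha$ consist of the vertices and $10Re_0$, so that $G(\alpha)=2R^2$. Consider a path from $\alpha$ of height less than $2R^2+1$. Along it, every data point is within $2R$ of its nearest center.

Suppose that a center touches the hyperplane $\{\langle x,e_0\rangle=5R\}$, and consider the first such time. The pair is still served by the center that started at $10Re_0$, at cost at least $2R^2$. The touching center serves nothing. So at most $K-2$ centers serve the $K-1$ vertices, at cost at least $1$. This contradicts the bound on the height.

Hence no center touches the hyperplane, and $G\ge2R^2$ along the whole path. In particular, $\alpha$ is a local minimum. ∎

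*Proof of Proposition 2.* On each side of an equilateral triangle of side length $2$, place two points at a small distance $\varepsilon$ from the endpoints. Centers at the corners have cost $6\varepsilon^q$.

Let $\alpha$ consist of the three midpoints. Each data point is at distance $1-\varepsilon$ from its own midpoint and at least $1-\varepsilon/2$ from the others. So this assignment stays optimal while all centers remain within $\varepsilon/4$ of the midpoints. By convexity,
$$\|z-x\|^q+\|z+x\|^q\ge2(\|x\|^2+\|z\|^2)^{q/2}\ge2\|x\|^q+q\|x\|^{q-2}\|z\|^2 .$$
Thus the neighborhood contains no cheaper solution, and leaving it requires a rise of at least $q(1-\varepsilon)^{q-2}\varepsilon^2/16$. Let $\varepsilon\to0$. ∎

## Appendix B: Proof of Theorem 2

Let $A=(A_i)$ and $B=(B_s)$ be the Voronoi partitions of $\alpha$ and $\beta$. Put $m_{is}=\mu(A_i\cap B_s)$, $p_i=\mu(A_i)$ and $w_s=\mu(B_s)$. Write $\Phi(P)$ for the total cost of the cells of a partition $P$, and $P\setminus X$ for $P$ with the set $X$ removed from every cell.

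### B.1 One Spare Center

We pick a random data point and unite its two cells. The use of a random pivot is borrowed from correlation clustering [15].

**Lemma 4 (Pivot).** *For any two partitions $A,B$ of a nonzero finite measure, there is a pair $(i,s)$ with $m_{is}>0$ such that $X=A_i\cup B_s$ satisfies*
$$\operatorname{cost}(X)+\Phi(A\setminus X)+\Phi(B\setminus X)\le\Phi(A)+\Phi(B).\tag{8}$$

*Proof.* Fix $(i,s)$ with $m=m_{is}>0$. Write $p=p_i$, $w=w_s$, $p'=p-m$, $w'=w-m$ and $n=p+w-m$. Let $x$ and $y$ be the centroids of $A_i\setminus B_s$ and $B_s\setminus A_i$, measured from the centroid of $A_i\cap B_s$, and taken to be zero for null sets.

Let $U_{is}$, $U'_{is}$ and $T_{is}$ be the decreases in cost when $A_i$, $B_s$ and $X$, respectively, are split along these three sets. By (3),
$$U_{is}=\frac{mp'}p\|x\|^2,\qquad U'_{is}=\frac{mw'}w\|y\|^2,\qquad T_{is}=\frac{p'w\|x\|^2+w'p\|y\|^2-2p'w'\langle x,y\rangle}{n}.$$
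Since $n=p+w'=w+p'$,
$$wU_{is}+pU'_{is}-mT_{is}=\frac{mp'w'}{n}\Big\|\sqrt{w/p}\;x+\sqrt{p/w}\;y\Big\|^2\ge0.\tag{9}$$
Set $U_{is}=U'_{is}=0$ when $m_{is}=0$.

Splitting every cell of $A$ along $B_s$, and every cell of $B$ along $A_i$, gives
$$\Phi(A)\ge\Phi(A\setminus X)+\operatorname{cost}(A_i\setminus B_s)+\operatorname{cost}(A_i\cap B_s)+\sum_jU_{js},$$
$$\Phi(B)\ge\Phi(B\setminus X)+\operatorname{cost}(B_s\setminus A_i)+\sum_tU'_{it}.$$
So the left side of (8) minus the right side is at most $T_{is}-\sum_jU_{js}-\sum_tU'_{it}$. Multiply by $m_{is}$ and sum over all pairs. The total is $\sum_{i,s}(m_{is}T_{is}-w_sU_{is}-p_iU'_{is})$, which is at most zero by (9). Hence some pair satisfies (8). ∎

*Proof of Theorem 2(a).* Let $H=G(\alpha)+G(\beta)$. Apply Lemma 4, delete $X$ from the measure, and repeat. Each round exhausts a cell of $A$ and a cell of $B$, so no mass remains after at most $k$ rounds. Let $X_1,X_2,\dots$ be the deleted sets, and let $A^j,B^j$ be what remains of $A,B$ after $j$ rounds. By (8),
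$$\sum_{l\le j}\operatorname{cost}(X_l)+\Phi(A^j)+\Phi(B^j)\le H.\tag{10}$$
The partition $P_j$ formed by $X_1,\dots,X_j$ and $A^j$ has at most $k$ cells of positive mass.

First slide the centers of $\alpha$ to the centroids of $P_0=A$. Now suppose that centers sit at the centroids of $P_j$, and that $X_{j+1}=A_i^j\cup B_s^j$. At least one of the $k+1$ centers is free. Move it to the centroid of $B_s^j$ and assign that set to it. The bound (4) is then at most $\Phi(P_j)+\operatorname{cost}(B_s^j)\le H$.

This assignment refines $P_{j+1}$. Slide each center that holds data to the centroid of the cell of $P_{j+1}$ containing those data. The bound (4) ends at $\Phi(P_{j+1})\le H$, so by convexity it stays at most $H$.

We thus reach the centroids of $X_1,X_2,\dots$ at height at most $H$. The same argument reaches them from $\beta$. Relabel, move the free centers, and join the two paths. ∎

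### B.2 Equal Cell Masses

We match the centers by optimal transport, as is done for neurons in [13]. Put $a^2=G(\alpha)$ and $b^2=G(\beta)$. The matrix $(km_{is})$ is doubly stochastic, so by Birkhoff's theorem it is an average of permutation matrices. After relabeling $\beta$,
$$S:=\frac1k\sum_i\|\alpha_i-\beta_i\|^2\le\sum_{i,s}m_{is}\|\alpha_i-\beta_s\|^2\le(a+b)^2,$$
where the last step is Minkowski's inequality.

Let $\gamma=(1-t)\alpha+t\beta$. Using the assignments $A$ and $B$ in (4) gives $G(\gamma)\le a^2+t^2S$ and $G(\gamma)\le b^2+(1-t)^2S$. Averaging these with weights $1-t$ and $t$ yields
$$G(\gamma)\le(1-t)a^2+tb^2+t(1-t)(a+b)^2=a^2+b^2-\big(ta-(1-t)b\big)^2.\qquad∎$$

## Appendix C: Proof of Theorem 3

Here and in Appendix D we move one center and weigh its quadratic loss against the gain from reassignment. This is a finite-step version of the perturbation argument of [1].

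**Lemma 5 (A center can be freed).** *Fix a decomposition into $k$ clusters. Let $\alpha$ be a $D$-stable solution with $K>k$ centers, where $D>1800V/(K-k)$. Then $p_i\|\alpha_i-\alpha_j\|^2\le D$ for some $i\ne j$, where $p_i$ is the mass of the $i$-th Voronoi cell.*

*Proof.* Suppose not. Then all $p_i$ are positive. Use the Voronoi table, fix a cluster, and drop its index. Put $\ell_{ij}=\|c_i-c_j\|$ and $u_j=\|c_j-\alpha_j\|$. Voronoi cells are convex, so $u_j$ is the distance from $c_j$ to its nearest center. Hence $|u_i-u_j|\le\ell_{ij}$.

*Claim.* Let $i$ be a holder of the cluster and $J$ a set of other holders. Let $\ell^2$ be the mass-weighted average of $\ell_{ij}^2$ over $J$. Suppose that either (a) $m_J\ge p_i/2$, or (b) $J=\{j\}$ and $m_i\ge p_i/2$. Then $D\le900\,p_i\ell^2$.

To prove the claim, choose the unit of length so that $\sqrt{D/p_i}=30$, and suppose that $\ell<1$. Write $u=u_i$. Some $j\in J$ has $\ell_{ij}<1$, so $30<\|\alpha_i-\alpha_j\|\le2u+2$. Thus $u>14$.

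Move $\alpha_i$ by $5$, toward $c_i$ in case (a) and away from $c_i$ in case (b). The bound (4) rises by $25p_i\le D$.

- In case (a), give the pieces of $J$ to $i$. Since $u_j^2\ge u^2-2u\ell_{ij}$, the saving per unit mass on piece $j$ is at least
$$u_j^2-(u-5+\ell_{ij})^2\ge10u-25-4u\ell_{ij}-\ell_{ij}^2 .$$
Its average over $J$ is at least $6u-26>50$.
- In case (b), give the piece of $i$ to $j$. Since $\|c_i-\alpha_j\|\le u+2$, the saving per unit mass is at least $(u+5)^2-(u+2)^2>50$.

In both cases the total saving exceeds $25p_i$. This contradicts stability and proves the claim.

Now take any holder $i$ with $p_i<w$. If $m_i\le w/2$, apply case (a) with all other holders. If $m_i>w/2$, apply case (b) to each other holder. Either way,
$$(w-m_i)D\le900\,p_i\sum_jm_j\ell_{ij}^2 .$$
As $m_i\le p_i$, it follows that
$$\frac{m_i}{p_i}-\frac{m_i}w\le\frac{m_i(w-m_i)}{p_iw}\le\frac{900}{D}\cdot\frac1w\sum_jm_im_j\ell_{ij}^2 .$$
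The resulting bound on the left side is trivial when $p_i\ge w$. Sum it over all pieces of all clusters and use (3). We obtain $K-k\le1800E(\alpha)/D\le1800V/D$, a contradiction. ∎

*Proof of Theorem 3.* Decompose $\mu$ by the Voronoi cells of an optimal solution, so that $V=\mathrm{OPT}$. If $V=0$, Theorem 6 suffices. Otherwise all $k$ cells have positive mass.

Replace each piece of the Voronoi table of $\alpha$ by a point mass at its centroid. The new measure has finite support and within-cluster variance $E=E(\alpha)\le V$. By (2), its objective $\hat G$ satisfies $G\le\hat G+V-E$, with equality at $\alpha$. So it suffices to bring $\hat G$ down to at most $E+kD$ with a rise of at most $D$.

Put $D_0=1900V/(K-k)<D$. By Lemma 2, we reach a $D_0$-stable solution $\gamma$ of $\hat G$ with a rise of at most $D$. By Lemma 5, sliding one center onto another frees it and leaves $K-1$ centers of cost $g\le\hat G(\gamma)+D_0$.

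Move the free center to $\beta_s^*$ and assign cluster $s$ to it. Summed over $s$, the savings of these $k$ alternatives equal $g-E$. So one of them saves at least $(g-E)/k$. By stability, this is at most $D_0$, and $\hat G(\gamma)\le g$. Therefore $\hat G(\gamma)\le E+kD_0$. ∎

## Appendix D: Proof of Theorem 4

Scale so that $r=1$, and put $D=\tau^2/k$. We need the classical fact that halving is the best split of a ball into two parts, in the following form.

**Lemma 6 (Splitting a ball).** *If $\mathbb B_s$ is partitioned into $q$ sets with $\mu_s$-measures $\lambda_i>0$ and centroids $c_i$, then*
$$\sum_i\lambda_i\|c_i-\beta_s^*\|^2\le(q-1)\tau^2.$$
*If $q\ge2$, some pair $i\neq j$ satisfies $\frac{\lambda_i\lambda_j}{\lambda_i+\lambda_j}\|c_i-c_j\|^2\le\tau^2$.*

*Proof.* Let $Y$ be the coordinate of $x-\beta_s^*$ in any direction, with $x\sim\mu_s$. It has an even log-concave density and $\mathbb E|Y|=\tau$. Marginals of log-concave functions are log-concave (Prékopa's theorem), so $g(t)=\mathbb E(Y-t)_+$ is log-concave. Since $g(0)=\tau/2$ and $g'(0)=-1/2$, we get $g(t)\le\frac\tau2e^{-t/\tau}$.

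Let $T$ be an event of probability $\lambda\in(0,1/2]$, and put $h=\log\frac1{2\lambda}$. Then
$$\mathbb E[Y\mathbf 1_T]\le\lambda\tau h+g(\tau h)\le\tau\lambda(1+h)\le\tau\sqrt{\lambda(1-\lambda)},$$
because $1+(1+h)^2\le2e^h=1/\lambda$. Passing to the complement and to $-Y$ gives the same bound for $\lambda>1/2$. Hence $\lambda_i\|c_i-\beta_s^*\|^2\le\tau^2(1-\lambda_i)$, and summing proves the first claim.

By (3), the first claim says that $\sum_{i<j}\lambda_i\lambda_j\|c_i-c_j\|^2\le\tau^2\sum_{i<j}(\lambda_i+\lambda_j)$. This implies the second. ∎

### D.1 Upper Bound

We show that, for $\Delta$ large, every $D$-stable solution $\alpha$ is a relabeling of $\beta^*$. Lemma 2 then shows that $\beta^*$ is a global minimum and that every depth is at most $D$.

Let $(A_i)$ be the Voronoi partition of $\alpha$, and put $\delta=\sqrt D\le1$. A cell *meets* a ball if their intersection has positive measure. A ball is *split* if at least two cells meet it.

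**Step 1 (few near-ties with a distant center).** Suppose that $R=\|\alpha_i-\beta_s^*\|\ge6$, and let
$$N_{is}=\Big\{y\in\mathbb B_s\setminus A_i:\ \|y-\alpha_i\|^2\le\min_j\|y-\alpha_j\|^2+\delta R\Big\}.$$
Move $\alpha_i$ by $\delta$ toward $\beta_s^*$. The bound (4) rises by at most $D$. Reassigning $N_{is}$ to this center saves at least $2\delta(R-1)-\delta^2-\delta R\ge\delta R/2$ per unit mass. By stability,
$$\mu_s(N_{is})\le2k/R.\tag{11}$$

**Step 2 (only nearby centers split a ball).** Let $\mathbb B_s$ be split. Choose $i$ with $0<\lambda=\mu_s(A_i)\le1/2$, and suppose that $R=\|\alpha_i-\beta_s^*\|\ge6$. With $t=\delta/10$, consider the set
$$S=(1-t)(A_i\cap\mathbb B_s)+t\,\mathbb B_s\subseteq\mathbb B_s .$$
Each $y\in S$ is within $2t$ of $A_i$, so $\|y-\alpha_i\|\le\min_j\|y-\alpha_j\|+4t$. The squares therefore differ by at most $8t(R+1)\le\delta R$, and $S\setminus A_i\subseteq N_{is}$.

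The Brunn–Minkowski inequality gives $\mu_s(S)^{1/d}\ge\lambda^{1/d}+t(1-\lambda^{1/d})$. Hence $\mu_s(N_{is})\ge t^d(1-2^{-1/d})^d$, and (11) bounds $R$ in terms of $k$ and $d$.

Every other center whose cell meets $\mathbb B_s$ is within $R+2$ of $\beta_s^*$. So all centers whose cells meet a split ball lie within some $R_0=R_0(k,d)$ of its center.

**Step 3 (these cells meet no other ball).** Let $A_i$ and $A_j$ be distinct cells meeting $\mathbb B_s$. Suppose that $A_i$ also meets other balls, indexed by a set $I\ne\emptyset$. If $\Delta>2R_0$, these balls are not split, by Step 2. Since $\alpha_i$ is the centroid of $A_i$,
$$\Big\|\sum_{l\in I}(\beta_l^*-\alpha_i)\Big\|\le R_0+1 .$$
Put $v=\alpha_j-\alpha_i$, so that $\|v\|\le2R_0$. Some $l\in I$ then has $\langle\beta_l^*-\alpha_i,v\rangle\ge-2R_0(R_0+1)$. For $y\in\mathbb B_l$,
$$\|y-\alpha_j\|^2-\|y-\alpha_i\|^2=\|v\|^2-2\langle y-\alpha_i,v\rangle\le8R_0(R_0+1).$$
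But $\|\alpha_j-\beta_l^*\|\ge\Delta-R_0$. For $\Delta$ large this gives $\mu_l(N_{jl})=1$, contradicting (11).

**Step 4 (merging and relocating).** Suppose that some ball is split or some cell has zero mass. By Step 3, each split ball uses at least two cells exclusively. So the unsplit balls outnumber the cells that contain them, and some cell contains two whole balls. One of these, $\mathbb B_l$, has its center at distance at least $\Delta/2$ from that cell's center.

We can free a center with a rise of at most $D$. If some cell has zero mass, its center is already free. Otherwise, take the pair of cells that Lemma 6 gives in a split ball, and slide both centers to their joint centroid.

Moving the free center to $\beta_l^*$ saves at least $\Delta^2/(4k)>D$, contradicting stability. Hence each cell contains exactly one ball, and $\alpha$ is a relabeling of $\beta^*$.

### D.2 Lower Bound

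Assume that $\Delta\ge40$ and $\|\beta_1^*-\beta_2^*\|=\Delta$. Put $o_1=(\beta_1^*+\beta_2^*)/2$, $o_2=o_3=\beta_3^*$, and $o_s=\beta_s^*$ for $s\ge4$. Let $\mathcal U$ be the set of solutions with $\|\gamma_i-o_i\|\le\Delta/10$ for all $i$.

On $\mathcal U$, the triangle inequality shows that $\gamma_1$ serves $\mathbb B_1\cup\mathbb B_2$, that $\gamma_2$ and $\gamma_3$ serve $\mathbb B_3$, and that $\gamma_s$ serves $\mathbb B_s$ for $s\ge4$. Therefore
$$kG(\gamma)=(k-1)V+\frac{\Delta^2}2+2\|\gamma_1-o_1\|^2+\sum_{s\ge4}\|\gamma_s-o_s\|^2+Q,\qquad Q=\int\min_{j=2,3}\|x-\gamma_j\|^2d\mu_3 .$$
By Lemma 6, $Q\ge V-\tau^2$, with equality at $\beta_3^*\pm\tau e$ for a unit vector $e$. Let $\alpha$ use these two centers and the points $o_i$ for $i\ne2,3$. Then $\alpha$ minimizes $G$ on $\mathcal U$, so it is a local minimum. Since $G(\alpha)>V\ge\mathrm{OPT}$, every path from $\alpha$ to a global minimum meets the boundary of $\mathcal U$.

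At a boundary point, $\|\gamma_i-o_i\|=\Delta/10\ge4$ for some $i$. If $i\notin\{2,3\}$, then $kG$ exceeds $kG(\alpha)$ by at least $16>\tau^2$. Otherwise we may assume that $i=2$, and there are two cases.

- If $\|\gamma_3-\beta_3^*\|<2$, then $\gamma_3$ serves all of $\mathbb B_3$, so $Q\ge V$.
- If not, both centers are at distance at least $1$ from $\mathbb B_3$, so $Q\ge1\ge V$.

In every case $G\ge G(\alpha)+\tau^2/k$. Thus $\operatorname{depth}(\alpha)\ge\tau^2/k$, which completes the proof. ∎
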